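\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\Sol}{{\mathcal R}}
\newcommand{\ii}{{\rm i}}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\dist}[2]{{\rm dist}(#1,#2)}
\newcommand{\lip}{\operatorname{lip}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\uhreg}{\operatorname{u.hreg}}
\newcommand{\Old}{{\rm Old}}
\newcommand{\Gate}{{\rm Gate}}
\newcommand{\New}{{\rm New}}

\title[An exponential lower bound for uniform hemiregularity]
{An exponential lower bound for the modulus of uniform
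hemiregularity of implicit multifunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Uderzo's implicit multifunction theorem gives a dimension-free
estimate for the modulus of uniform hemiregularity of the solution
mapping of a parameterized system. Its nondegeneracy condition
concerns infeasible points as well as feasible ones. We determine the
cost of requiring nondegeneracy, in the form of linear openness, at
feasible points only, for two equations with a parameter in Euclidean
$n$-space. If the normalized data are $K$-Lipschitz in the parameter
at feasible points, and $n$ and $K$ exceed absolute constants, then
the worst modulus lies between $K^{cn}$ and $16\pi(5K)^n$, with $c>0$
absolute. The main result is the lower bound. It is given by a
Lipschitz perturbation of the constraint $x=0$, and it carries over to
the exact penalty parameter of a calm problem with a continuous
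objective function.
\end{abstract}

\maketitle

\section{Introduction}

A constraint qualification is normally a condition on feasible points.
For continuously differentiable data this restriction is harmless,
because surjectivity of a derivative passes from a point to its
neighbours. Nonsmooth data have no such automatic persistence.
Accordingly, the implicit multifunction theorems of variational
analysis usually require nondegeneracy on a whole neighbourhood, or
add an approximation hypothesis that propagates it (see \cite{DR}).
There is also a topological tradition, represented by Halkin's theorem
\cite{Ha}, in which a condition at the reference point is combined
with mere continuity nearby (see also \cite{AZ,CFK}). It is natural
to ask what becomes of the estimates of the first kind of theorem
under hypotheses of the second kind.

This paper studies the question for a theorem of Uderzo
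\cite[Theorem 4.3]{Ud}. Given a parameterized system $F(p,x)=0$, that
theorem bounds the change of $p$ needed to make a point $x$ feasible
by a multiple of the distance of $x$ from the unperturbed feasible
region. This property is called uniform hemiregularity. It is a
variant of a notion studied in \cite{AM,CFK,Kr}. The size of its
modulus matters, because it is a factor in the exact penalty threshold
of \cite[Theorem 3.3]{Ud}.

For suitably normalized data, Uderzo's estimate of the modulus is $1$.
It rests on a slope condition for $F(\cdot,x)$ at all $x$ near the
reference point. Suppose instead that $F(\cdot,x):\R^n\to\R^2$ is
known to be open with rate $1$, and $K$-Lipschitz, only for feasible
$x$. Let $H(n,K)$ be the supremum of the resulting moduli (see
Definition \ref{def:adm}). We prove that
\begin{equation}\label{eq:main}
   K^{cn}\le H(n,K)\le 16\pi(5K)^n,
   \qquad\forall n\ge n_0,\ \forall K\ge K_0,
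\end{equation}
where $c>0$, $n_0$ and $K_0$ are absolute constants and all norms are
Euclidean. Thus $\log H(n,K)$ has order $n\log K$. In particular, with
only two equations and a fixed condition number $K_0$, the modulus can
be exponential in the number of parameters. The contribution of the
paper is the lower bound. The upper bound is a short packing argument,
included to show that the order of the exponent is correct.

The paper is organized as follows. Section \ref{Sect:2} contains the
definitions and the upper bound. Section \ref{Sect:3} shows how four
additional variables turn a coarsely open mapping into a locally open
one. Section \ref{Sect:4} constructs a mapping with exponentially many
sheets, on the pattern of the lakes of Wada \cite{Yo}. Section
\ref{Sect:5} proves the main result, compares it with earlier work and
draws a consequence for exact penalization.

Throughout, $\ball{p}{r}$ is a closed ball and $|\cdot|$ is the
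Euclidean norm. The plane $\R^2$ is identified with $\CC$, and $\DD$
is its closed unit disc. By $\lip f(p)$ we mean the infimum of the
Lipschitz constants of $f$ on neighbourhoods of $p$. An argument of a
complex function $f$ is a real function $\theta$ with
$f=|f|e^{\ii\theta}$. All curves are rectifiable. The letter $C$
denotes positive absolute constants, which may change from one
occurrence to the next. They never depend on a dimension.

\section{Uniform hemiregularity and openness at feasible points}
\label{Sect:2}

Let $(X,d)$ be a metric space and let $F:\R^n\times X\to\R^2$, with
$n\ge2$, satisfy $F(\bar p,\bar x)=0$. The solution mapping is
$$
   \Sol(p)=\{x\in X:\ F(p,x)=0\},
$$
and the points of $\Sol(\bar p)$ are called feasible.

\begin{definition}[{\cite[Definition 2.1]{Ud}}]
The mapping $\Sol$ is {\it uniformly hemiregular} at $(\bar p,\bar x)$
if, for some $\kappa,r>0$,
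$$
  \dist{\bar p}{\Sol^{-1}(x)}\le\kappa\, d(x,z),\qquad
  \forall z\in\Sol(\bar p)\cap\ball{\bar x}{r},\
  \forall x\in\ball{z}{r}.
$$
The infimum of such $\kappa$ is denoted by
$\uhreg(\Sol,(\bar p,\bar x))$.
\end{definition}

We call a mapping $f$ {\it $\sigma$-open at $p$} if
$\ball{f(p)}{\sigma r}\subseteq f(\ball{p}{r})$ for arbitrarily small
$r>0$.

\begin{definition}\label{def:adm}
Let $K\ge1$. The mapping $F$ is {\it $K$-admissible} at
$(\bar p,\bar x)$ if there is $r>0$ such that, for all
$x\in\ball{\bar x}{r}$ and all feasible $z\in\ball{\bar x}{r}$:
\begin{enumerate}
\item[(i)] $F(\cdot,x)$ is continuous on $\ball{\bar p}{r}$;
\item[(ii)] $|F(p,x)-F(p,z)|\le d(x,z)$ for every
$p\in\ball{\bar p}{r}$;
\item[(iii)] $F(\cdot,z)$ is $K$-Lipschitz on $\ball{\bar p}{r}$ and
$1$-open at each point of this ball.
\end{enumerate}
The supremum of $\uhreg(\Sol,(\bar p,\bar x))$ over all $X$ and all
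$K$-admissible $F$ is denoted by $H(n,K)$.
\end{definition}

The constants $1$ in (ii) and (iii) are a normalization, obtained by
rescaling $F$ and $d$.

\begin{remark}\label{rem:one}
In three neighbouring situations the modulus is at most $1$.

(a) Suppose that the openness in (iii) holds for all $z$ near
$\bar x$, feasible or not. Then the strong slope of $|F(\cdot,z)|$ is
at least $1$ near $\bar p$, wherever $F\ne0$. By (ii), the modulus of
uniform Lipschitz lower semicontinuity of $F(\bar p,\cdot)$ is at most
$1$. The estimate in \cite[Theorem 4.3]{Ud}, which is this modulus
divided by the strict outer slope, is therefore at most $1$.

(b) Suppose that $F(\cdot,z)$ is affine for feasible $z$. Its linear
part has a right inverse $T$ of norm at most $1$, and Brouwer's
theorem applies to $p\mapsto\bar p-T(F(p,x)-F(p,z))$ on
$\ball{\bar p}{d(x,z)}$.

(c) Suppose that there is one equation instead of two. Then
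$F(\cdot,z)$ takes the values $\pm d(x,z)$ on that ball, by the next
lemma, and the intermediate value theorem gives a zero of
$F(\cdot,x)$.
\end{remark}

The following form of the standard path lifting argument will be used
several times.

\begin{lemma}\label{lem:lift}
Let $f:\R^n\to\CC$ be continuous on $\ball{p}{\ell/\sigma}$, and let
$\gamma:[0,\ell]\to\CC$ be $1$-Lipschitz, with $\gamma(0)=f(p)$.
Suppose that $f$ is $\sigma$-open at each point of
$$
   S=\ball{p}{\ell/\sigma}\cap f^{-1}(\gamma([0,\ell])).
$$
Then $f(q)=\gamma(\ell)$ for some $q\in S$. The same is true with $\R$
in place of $\CC$.

If $\gamma$ avoids $0$, and $\theta$ and $\alpha$ are continuous
arguments of $f|_S$ and $\gamma$ with $\theta(p)=\alpha(0)$, then $q$
can be chosen with $\theta(q)=\alpha(\ell)$.
\end{lemma}

\begin{proof}
Consider the $a\in[0,\ell]$ for which some $q\in\ball{p}{a/\sigma}$
satisfies $f(q)=\gamma(a)$ and, in the second case,
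$\theta(q)=\alpha(a)$. They form a compact set containing $0$. Suppose
that its maximum $a$ is less than $\ell$. For arbitrarily small $r$,
openness gives $q'\in\ball{q}{r}$ with $f(q')=\gamma(a+\sigma r)$. In
the second case $\theta(q')-\alpha(a+\sigma r)$ is small and belongs
to $2\pi\Z$, so it vanishes. This contradicts maximality.
\end{proof}

\begin{proposition}\label{pro:upper}
For all $n\ge2$ and $K\ge1$, one has $H(n,K)\le16\pi(5K)^n$.
\end{proposition}

\begin{proof}
Assume $\bar p=0$. Take a feasible $z$ and a point $x\ne z$, both
close to $\bar x$. Put $f=F(\cdot,z)$, $g=F(\cdot,x)$,
$\epsilon=d(x,z)$ and $R=16\pi(5K)^n\epsilon$. We may assume that $R$
is less than the radius in Definition \ref{def:adm}. It suffices to
find a zero of $g$ in $\ball{0}{R}$.

If there is none, $g$ has a continuous argument on this ball. Where
$|f|>\epsilon$ one has $|g/f-1|<1$, so $f$ has a continuous argument
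$\theta$ on $\ball{0}{R}\cap\{|f|>\epsilon\}$. By Lemma
\ref{lem:lift}, there is $p_0\in\ball{0}{2\epsilon}$ with
$f(p_0)=2\epsilon$. For each integer $0\le k\le(5K)^n$, apply the
lemma at $p_0$ to the curve which runs $k$ times around the circle
$|y|=2\epsilon$ and then along the real axis to $R/4$. This gives
$q_k\in\ball{0}{R/2}$ with
$$
    f(q_k)=R/4,\qquad \theta(q_k)=\theta(p_0)+2\pi k.
$$
On $\ball{q_k}{R/(8K)}$ one has $|f-R/4|\le R/8$, and hence
$|\theta-\theta(q_k)|\le\pi/6$. These balls are therefore disjoint.
They lie in $\ball{0}{5R/8}$ and there are more than $(5K)^n$ of them,
which is impossible by comparison of volumes.
\end{proof}

The proof indicates what a bad example must look like. It needs
exponentially many thick sheets, with a single-valued argument, and
consecutive sheets must communicate at all scales down to $\epsilon$.

\begin{remark}\label{rem:detour}
In a Euclidean space of dimension at least $2$, consider a locally
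finite family of open balls with disjoint closures. Two points outside
these balls can be joined outside them by a curve whose length is at
most twice the distance between the points. Indeed, it suffices to
replace each chord of the segment by a shortest arc of the
corresponding sphere.
\end{remark}

\section{From coarse openness to local openness}\label{Sect:3}

Local openness is hard to arrange by hand, since it must hold at every
point and in every direction. This section reduces it to a condition
that tolerates errors. The first lemma provides a parameterization of
the disc which oscillates at a prescribed, variable scale.

\begin{lemma}\label{lem:osc}
There is a mapping $\xi:(0,\infty)\times\R^4\to\DD$ such that:
\begin{enumerate}
\item[(i)] $\lip\xi(w,u)\le C/w$;
\item[(ii)] for all $(w,u)$ and $\zeta\in\DD$, there is $u'$ with
$\xi(w,u')=\zeta$ and $|u'-u|\le Cw|\zeta-\xi(w,u)|$.
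\end{enumerate}
\end{lemma}

\begin{proof}
By bi-Lipschitz equivalence, we may replace $\DD$ by $Q=[-1,1]^2$. Let
$\pi:\R^2\to Q$ be the folding obtained by repeated reflection in the
sides of $Q$. It is $1$-Lipschitz, and every point lies in a square
which $\pi$ maps isometrically onto $Q$.

Let $h$ be the radial bi-Lipschitz mapping $v\mapsto\|v\|_\infty v/|v|$
of $Q\times Q$ onto the unit ball of $\R^4$. For $\alpha\in[0,1]$, put
$U_\alpha=h^{-1}\circ O_{\alpha}\circ h$, where $O_\alpha$ is the
rotation
$$
  (x,y)\mapsto(x\cos\vartheta+y\sin\vartheta,\
  -x\sin\vartheta+y\cos\vartheta)
$$
and $\vartheta$ is $\alpha$ times a right angle. The $U_\alpha$ are
uniformly bi-Lipschitz bijections of $Q\times Q$, and they are
Lipschitz in $\alpha$. Moreover, $U_0(x,y)=(x,y)$ and
$U_1(x,y)=(y,-x)$.

Write $u=(u_0,u_1)\in\R^2\times\R^2$ and set
$x_m=\pi(2^{-m}u_{m\bmod2})$ for $m\in\Z$. For $w=2^{m+\alpha}$, let
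$\xi(w,u)$ be the first component of $U_\alpha(x_m,x_{m+1})$. The two
definitions at $w=2^{m+1}$ agree, and (i) follows. For (ii), replace
that first component by $\zeta$, apply $U_\alpha^{-1}$, and lift the
two resulting points through $\pi$. This is possible because $x_m$ and
$x_{m+1}$ depend on different variables.
\end{proof}

Let $\Omega$ be an open subset of a Euclidean space. Suppose that
$G:\Omega\to\CC$ and $\tau,w:\Omega\to(0,\infty)$ satisfy
\begin{equation}\label{eq:data}
   \lip w\le1,\qquad \lip G\le\tau/w,\qquad \lip\tau\le\tau/w.
\end{equation}
Here $w$ is a scale in the domain and $\tau$ is the corresponding
scale in the range. For a curve $\gamma$ in $\Omega$ ending at $q$,
put
$$
  \ell(\gamma)=\int_\gamma\frac{ds}{w},\qquad
  \osc(\gamma)=\max_{x\in\gamma}
  \big(|G(x)-G(q)|+|\tau(x)-\tau(q)|\big).
$$
Given $\beta\in(0,1]$, call $p\in\Omega$ {\it $\beta$-good} if, for
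each $y$ with $|y-G(p)|=\tau(p)$, some curve $\gamma$ from $p$ to a
point $q$ satisfies
\begin{equation}\label{eq:good}
  \osc(\gamma)\le\tau(q)/10,\qquad
  |y-G(q)|<\tau(q)\big(1-\beta\ell(\gamma)\big).
\end{equation}

\begin{lemma}\label{lem:corr}
Under \eqref{eq:data}, for each $\beta\in(0,1]$ there is
$\widetilde G:\Omega\times\R^4\to\CC$ such that, for all $(p,u)$:
\begin{enumerate}
\item[(i)] $|\widetilde G(p,u)-G(p)|\le2\tau(p)$ and
$\lip\widetilde G(p,u)\le C\tau(p)/w(p)$;
\item[(ii)] $\widetilde G(\{p\}\times\ball{u}{Cw(p)})\supseteq
\ball{G(p)}{\tau(p)}$;
\item[(iii)] if $p$ is $\beta$-good, then $\widetilde G$ is
$\beta\tau(p)/(Cw(p))$-open at $(p,u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We enlarge $G(p)$ to a star-shaped set $S(p)$ and parameterize this
set by $\xi$. For a curve $\gamma$ from $p$ to $q$, define
$$
  V_\gamma(y)=\tau(q)\big(1-\beta\ell(\gamma)\big)
  -4\big(\osc(\gamma)-\tau(q)/10\big)_+-|y-G(q)|.
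$$
Let $V(p,y)$ be the supremum of $V_\gamma(y)$ over all curves in
$\Omega$ starting at $p$, and let $S(p)=\{y:\ V(p,y)\ge0\}$. The
constant curve contributes $\tau(p)-|y-G(p)|$, while every curve
satisfies
\begin{equation}\label{eq:Vup}
  V_\gamma(y)\le\tau(p)-|y-G(p)|+\osc(\gamma)
  -4\big(\osc(\gamma)-\tau(q)/10\big)_+.
\end{equation}
Curves with $\osc(\gamma)>\frac2{15}\tau(q)$ can therefore be
discarded. Since $\tau(q)\le\tau(p)+\osc(\gamma)$, the supremum can be
restricted to curves with
\begin{equation}\label{eq:rel}
   \osc(\gamma)\le\tfrac2{13}\tau(p).
\end{equation}

Fix a unit vector $\omega$. For such curves and $r\ge\tau(p)/2$, the
derivative of $r\mapsto|G(p)+r\omega-G(q)|$ is at least
$(\frac12-\frac2{13})/(\frac12+\frac2{13})>\frac12$. Hence
$r\mapsto V(p,G(p)+r\omega)$ decreases at rate at least $\frac12$ for
$r\ge\tau(p)/2$. It is positive for $r<\tau(p)$ and negative at
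$2\tau(p)$. So it has a unique zero $R(p,\omega)\in[\tau(p),2\tau(p)]$,
and $S(p)$ is star-shaped about $G(p)$ with this radial function.

The function $V$ is $1$-Lipschitz in $y$. Prefixing a short segment
$[p',p]$ to a curve satisfying \eqref{eq:rel} decreases $V_\gamma$ by
at most $C\tau(p)|p'-p|/w(p)$, by \eqref{eq:data}. Thus $V$ has local
Lipschitz modulus at most $C\tau/w$ in $p$, uniformly in $y$. By the
rate of decrease found above, $R$ has local modulus at most $C\tau/w$
in $p$ and is $C\tau$-Lipschitz in $\omega$. Consequently
$$
    T_p(\zeta)=G(p)+R(p,\zeta/|\zeta|)\,\zeta,\qquad T_p(0)=G(p),
$$
is a $C\tau(p)$-Lipschitz bijection of $\DD$ onto $S(p)$. Its inverse
is $C/\tau(p)$-Lipschitz, and its local modulus in $p$ is at most
$C\tau/w$. Set
$$
   \widetilde G(p,u)=T_p(\xi(w(p),u)).
$$
Assertions (i) and (ii) follow from Lemma \ref{lem:osc}.

Let $p$ be $\beta$-good and $y=\widetilde G(p,u)$. Write $\tau$ and
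$w$ for the values at $p$. We claim that, for every small $r>0$, there
is $p'\in\ball{p}{r}$ with
\begin{equation}\label{eq:gain}
    V(p',y)\ge\beta\tau r/(2w).
\end{equation}
If $V(p,y)>0$, take $p'=p$. Otherwise $V(p,y)=0$, so
$|y-G(p)|\ge\tau$, and \eqref{eq:good} excludes equality. By
\eqref{eq:Vup}, for small $r$ the values $V_\gamma(y)$ of curves
contained in $\ball{p}{r}$ are bounded above by a negative number. So
there are curves satisfying \eqref{eq:rel} which leave this ball and
have $V_\gamma(y)$ arbitrarily close to $0$. Delete the part of such a
curve before its first point $p'$ at distance $r$ from $p$. This does
not increase $\osc$, and it decreases $\ell$ by at least $r/(w+r)$.
Since $\tau(q)\ge\frac{11}{13}\tau$, inequality \eqref{eq:gain}
follows.

By \eqref{eq:gain}, every $y'\in\ball{y}{\beta\tau r/(2w)}$ belongs to
$S(p')$. By (i), one has $|y'-\widetilde G(p',u)|\le C\tau r/w$. Lemma
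\ref{lem:osc}(ii), applied to $\zeta=T_{p'}^{-1}(y')$, gives
$u'\in\ball{u}{Cr}$ with $\widetilde G(p',u')=y'$. This proves (iii).
\end{proof}

\section{A mapping with exponentially many sheets}\label{Sect:4}

The final example will be assembled from rescaled copies of the
following object.

\begin{definition}
Let $L\ge1$ and $0<\epsilon\le1/2$. An {\it $(L,\epsilon)$-block} is a
$1$-Lipschitz mapping $g:\R^n\to\CC$, with $g(0)=0$, such that:
\begin{enumerate}
\item[(i)] $g$ has a continuous argument on $\{g\ne0\}$;
\item[(ii)] for every $p\in\ball{0}{1}$ and every unit $\omega\in\CC$,
there is $q\in\ball{p}{L\epsilon}$ with $|g(q)|\ge\epsilon$ and
${\rm Re}\,\big(\bar\omega(g(q)-g(p))\big)\ge\epsilon$.
\end{enumerate}
\end{definition}

The aim is to make $\epsilon$ exponentially small in the dimension,
with $L$ independent of it. Fix integers $M\ge M_0$ and $J\ge J_0$,
where $M_0$ and $J_0$ are sufficiently large absolute constants. The
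constants $C$ do not depend on $M$ or $J$. Put
$$
  r_j=M^{-2j},\qquad \delta=r_J,\qquad N=4M/\delta,\qquad
  d=4J+4,\qquad \eta=1/(12M).
$$
A {\it label} is an integer $k$ with $|k|\le N$. It stands for the
value $k/M$ of the argument.

\subsection{Canals}
Let $\Lambda$ be a maximal $1$-separated subset of $\R^d$. By
comparison of volumes, a maximal $1/M$-separated subset of
$\ball{0}{1/4}$ has at least $(M/4)^d\ge M^{2J+2}\ge2N+1$ points.
Assign distinct points $a_k$ of it to the labels and put
$A_k=\Lambda+a_k$. Every point of $\R^d$ is within distance $1$ of
each $A_k$. The sets $A_k$ are disjoint, and their union is
$1/M$-separated.

Let $D_k$ be the complement of the open balls of radius $1/(3M)$
centred at the points of all $A_l$ with $|l-k|\ge2$. Set
$$
   \Gamma_k=(A_k\times D_k)\cup(D_k\times A_k)\subseteq\R^{2d}.
$$
If $|k-l|\ge2$, the distance between $\Gamma_k$ and $\Gamma_l$ is at
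least $1/(3M)$. If $|k-l|\le1$, any $(a,b)\in A_k\times A_k$ and
$(a',b')\in A_l\times A_l$ are joined in $\Gamma_k\cup\Gamma_l$ by a
curve of length at most
\begin{equation}\label{eq:net}
     2|a-a'|+2|b-b'|.
\end{equation}
Indeed, by Remark \ref{rem:detour} one can move first in
$\{a\}\times D_k$ and then in $D_l\times\{b'\}$.

Let $W$ be the open $\eta$-neighbourhood of $\bigcup_k\Gamma_k$. On
$W$ define
$$
  \phi=\frac{\sum_k k\,b_k}{M\sum_k b_k},\qquad\text{where}\quad
  b_k=\big(1-6M\dist{\cdot}{\Gamma_k}\big)_+.
$$
At distance less than $\eta$ from $\Gamma_k$ one has $b_k>1/2$ and,
omitting terms whose index is not a label,
$$
  \phi=\frac kM+\frac{b_{k+1}-b_{k-1}}{M(b_{k-1}+b_k+b_{k+1})}.
$$
Hence $|\phi-k/M|\le1/M$ there, and $\lip\phi\le60$ on $W$.

We work in $E=\R^{2d}\times\R^J\times\R$, with points
$p=(v,s_1,\dots,s_J,t)$. For $1\le j\le J$, put
$$
   W_j=\{p:\ v/r_j\in W,\ s_j\notin r_j\Z\},\qquad
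   \phi_j(p)=\phi(v/r_j).
$$
All scales share the variable $v$, and each has just one variable of
its own. This keeps the dimension linear in $J$.

For $z\in E$, let $[z]_{j,k}$ be obtained from $z$ by replacing $v$
with a nearest point of $r_j(A_k\times A_k)$, chosen by a fixed rule,
and $s_j$ with $r_j(\lfloor s_j/r_j\rfloor+\frac12)$. Its distance
from $z$ is at most $\frac32r_j$.

\begin{lemma}\label{lem:shadow}
Let $\gamma$ be a curve of length $a$ from $z$ to $z'$ on which $s_j$
is constant, and let $k,l$ be labels with $|k-l|\le1$. There is a
curve from $[z]_{j,k}$ to $[z']_{j,l}$, of length at most
$13(a+r_j)$, such that every $x$ in its open $\eta r_j$-neighbourhood
satisfies
$$
   x\in W_j,\qquad \dist{x}{\gamma}\le15r_j,\qquad
   |\phi_j(x)-k/M|\le2/M.
$$
\end{lemma}

\begin{proof}
Divide $\gamma$ into $\lfloor a/r_j\rfloor+1$ arcs of length at most
$r_j$. Replace each division point $x$ by $[x]_{j,k}$, using the label
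$l$ for the last one. Join consecutive points by moving $v$ as in
\eqref{eq:net}, and then the other coordinates linearly. Each piece
has length at most $(2\cdot3+2\cdot3+1)r_j$ and starts within
$\frac32r_j$ of $\gamma$. Along it $v/r_j\in\Gamma_k\cup\Gamma_l$ and
$\dist{s_j}{r_j\Z}=r_j/2$. The assertions follow.
\end{proof}

We call this curve the {\it shadow} of $\gamma$ at scale $r_j$, and
its open $\eta r_j$-neighbourhood the {\it sleeve}.

\subsection{Lakes}
For $0\le j\le J$ we define open sets $\Omega_j\subseteq E$, with
complements $Z_j$, together with functions $\theta_j:\Omega_j\to\R$
and $\psi_j:Z_j\to\R$. We write $h_j=\dist{\cdot}{Z_j}$.

At each step the old lakes recede, finer canals are dug in the dry
land $Z_j$, and gates are opened where the old and new arguments
nearly agree. The function $\psi_j$ limits the labels allowed near a
dry point. Such a limit is needed because there are finitely many
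labels: the extreme ones must be absent near the origin, although every
label present there must lead to the next one.

Start with $\Omega_0=\varnothing$ and $\psi_0=t+1$. For $j\ge1$, let
$\Omega_j$ be the union of the open sets
\begin{align*}
 \Old_j&=\{p:\ h_{j-1}(p)>100r_j\},\\
 \Gate_j&=\{p\in W_j:\ h_{j-1}(p)>50r_j,\
          |\theta_{j-1}(p)-\phi_j(p)|<1\},\\
 \New_j&=\{p\in W_j:\ \exists z\in Z_{j-1},\ |p-z|<100r_j,\
          \psi_{j-1}(z)>\delta(|\phi_j(p)|-1)\}.
\end{align*}
On $\Old_j\cup\Gate_j$ put $\theta_j=\theta_{j-1}$. On $\New_j$ put
$$
  \theta_j=(1-\chi_j)\phi_j+
  \chi_j\,{\rm median}(\phi_j-1,\ \theta_{j-1},\ \phi_j+1),
$$
where $\chi_j=\min\{1,(h_{j-1}/(25r_j)-1)_+\}$ and the second term is
omitted where $\chi_j=0$. The definitions agree on
$\Gate_j\cap\New_j$, and $\Old_j\cap\New_j$ is empty. By induction,
\begin{equation}\label{eq:theta}
   \lip\theta_j\le61/r_j,\qquad |\theta_j|\le N/M.
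\end{equation}
The definition also gives
\begin{equation}\label{eq:Z}
  \{h_{j-1}\le100r_j,\ s_j\in r_j\Z\}\subseteq Z_j\subseteq
  \{h_{j-1}\le100r_j\}.
\end{equation}
In particular $0\in Z_j$, and
\begin{equation}\label{eq:h}
    h_{j-1}-100r_j\le h_j\le h_{j-1}+r_j/2.
\end{equation}
For $z\in Z_j$, define
\begin{equation}\label{eq:psi}
 \psi_j(z)=\max_{z'\in Z_{j-1}\cap\ball{z}{100r_j}}
 \big(\psi_{j-1}(z')-|z-z'|\big)-\dist{s_j(z)}{r_j\Z}+300r_j.
\end{equation}
By induction and compactness, the maximum is attained and $\psi_j$ is
upper semicontinuous. None of $Z_j$, $\theta_j$, $\psi_j$ depends on
$s_{j+1},\dots,s_J$. Moreover,
\begin{equation}\label{eq:bonus}
  \psi_j(z)\ge\psi_{j-1}(z')+100r_j,\qquad
  \forall z\in Z_j,\ \forall z'\in Z_{j-1}\cap\ball{z}{100r_j}.
\end{equation}
Induction on \eqref{eq:psi} and \eqref{eq:bonus} yields
\begin{equation}\label{eq:psibound}
   t+1\le\psi_j\le t+1+300(r_1+\dots+r_j)\le t+2.
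\end{equation}

The next lemma says that $\psi_j$ can always be increased at unit rate
without leaving the dry land, and that it allows the labels of the
adjacent lakes.

\begin{lemma}\label{lem:route}
Let $z\in Z_j$.
\begin{enumerate}
\item[(i)] There is a $1$-Lipschitz curve $\gamma:[0,\infty)\to Z_j$
starting at $z$, with $s_{j+1},\dots,s_J$ constant, such that
$\psi_j(\gamma(a))\ge\psi_j(z)+a$ for all $a$. If $j\ge1$, the point
$z_1=\gamma(300r_j)$ satisfies
$$
  z_1\in Z_{j-1},\qquad s_j(z_1)\in r_j\Z,\qquad
  \psi_{j-1}(z_1)\ge\psi_j(z).
$$
\item[(ii)] If $p_m\in\Omega_j$ and $p_m\to z$, then
$\limsup_m\delta|\theta_j(p_m)|\le\psi_j(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts are proved by induction on $j$.

(i) For $j=0$, increase $t$. For $j\ge1$, take a maximizer $z'$ in
\eqref{eq:psi}. It has the same coordinates $s_j,\dots,s_J$ as $z$,
since $Z_{j-1}$ and $\psi_{j-1}$ do not depend on them. The curve has
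three parts.

First move $s_j$ at unit speed to a nearest point of $r_j\Z$,
translating $z'$ in the same way. If any motion is needed, then
$s_j(z)\notin r_j\Z$, and the definition of $\Omega_j$ shows that the
whole $s_j$-line through $z$ lies in $Z_j$. Next move straight to the
translated point $z'$. This segment lies in $Z_j$ by \eqref{eq:Z}.
During both parts the expression in \eqref{eq:psi}, evaluated at the
translated $z'$, increases at unit rate. Their total length
$a_0\le101r_j$ satisfies $\psi_j(z)+a_0=\psi_{j-1}(z')+300r_j$.

Finally, follow the curve in $Z_{j-1}$ given by the induction
hypothesis. It keeps $s_j\in r_j\Z$, so it lies in $Z_j$. For
$a\ge a_0$ one has
$$
  \psi_j(\gamma(a))\ge\psi_{j-1}(\gamma(a))+300r_j\ge\psi_j(z)+a.
$$
This proves all the assertions in (i).

(ii) The case $j=0$ is vacuous. Passing to subsequences, we need to
consider two cases.

Suppose that all $p_m$ lie in $\Old_j\cup\Gate_j$. Then
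$50r_j\le h_{j-1}(z)\le100r_j$ and $\theta_j(p_m)\to\theta_{j-1}(z)$.
Let $z'\in Z_{j-1}$ be nearest to $z$. By \eqref{eq:theta},
$\theta_{j-1}$ varies by at most $6100/M^2\le1$ on $[z,z')$. The
induction hypothesis gives
$\delta|\theta_{j-1}(z)|\le\psi_{j-1}(z')+\delta$.

Suppose that all $p_m$ lie in $\New_j$, with corresponding points
$z_m\in Z_{j-1}$. We may assume $z_m\to z'\in\ball{z}{100r_j}$. Since
$|\theta_j-\phi_j|\le1$ on $\New_j$, upper semicontinuity gives
$\limsup_m\delta|\theta_j(p_m)|\le\psi_{j-1}(z')+2\delta$.

In both cases \eqref{eq:bonus} completes the proof, as $\delta\le r_j$.
\end{proof}

\subsection{Moving through the lakes}
Put $\Omega=\Omega_J$, $\theta=\theta_J$ and $\rho=h_J$. By
\eqref{eq:h}, one has $|h_i-h_j|\le200r_{j+1}$ for $j\le i\le J$. A
point with $h_j>300r_{j+1}$ therefore lies in $\Old_i$ for every
$i>j$, and so
\begin{equation}\label{eq:survive}
  \theta=\theta_j\quad\text{and}\quad h_j/3\le\rho\le2h_j
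  \qquad\text{on }\{h_j>300r_{j+1}\}.
\end{equation}
Notice also that $\rho\le200r_1$ and $\rho(p)\le|p|$.

The {\it level} of $p\in\Omega$ is the largest $j\in\{1,\dots,J\}$
with $\rho(p)\le600r_j$. If the level is $j<J$, then
$400r_{j+1}<h_j(p)\le601r_j$. Thus $\theta=\theta_j$ near every point
of level $j\le J$, and \eqref{eq:theta} gives
\begin{equation}\label{eq:liptheta}
      \lip\theta\le C/\rho\qquad\text{on }\Omega.
\end{equation}

A {\it $(j,k)$-station} is a point $[z]_{j,k}$ with $z\in Z_{j-1}$ and
$\psi_{j-1}(z)\ge\delta|k|/M$. A {\it move} is a curve in $\Omega$
with $\int ds/\rho\le CM^3$, along which $\theta$ varies by at most
$C$ and $\log\rho$ by at most $C\log M$. The next proof concatenates
only a bounded number of moves, so one absolute constant serves for
all of them.

\begin{lemma}\label{lem:moves}
\begin{enumerate}
\item[(i)] A $(j,k)$-station belongs to $\Omega$ and has level $j$. It
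satisfies $r_j/(36M)\le\rho\le32r_j$ and $|\theta-k/M|\le2/M$.
\item[(ii)] A point $p$ of level $j<J$ is joined by a move to a
$(j+1,k)$-station, for some $k$. If $|p|\le1/2$, then
$|\theta(p)|\le3/\delta+C$.
\item[(iii)] For $1\le j<J$, a $(j+1,k)$-station is joined by a move
to a $(j,k)$-station.
\item[(iv)] If $k,l$ are labels with $|k-l|=1$, a $(j,k)$-station is
joined by a move to a $(j,l)$-station.
\end{enumerate}
\end{lemma}

\begin{proof}
We first establish two facts.

{\it Travelling.} Let $\gamma$ be a curve in $Z_{j-1}$ of length at
most $Cr_{j-1}$, along which $s_j$ is constant and
$\psi_{j-1}\ge\delta|k|/M$. Then its shadow at scale $r_j$ is a move.

Indeed, by Lemma \ref{lem:shadow} the sleeve lies in $\New_j$, and
$\theta_j=\phi_j$ on it. On the shadow one has
$\eta r_j\le h_j\le16r_j$. As $\eta r_j>300r_{j+1}$, it follows from
\eqref{eq:survive} that $r_j/(36M)\le\rho\le32r_j$ and
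$|\theta-k/M|\le2/M$ there. The length of the shadow is at most
$CM^2r_j$, so it is a move.

{\it Passing a gate.} Let $1\le j<J$, let $h_j(q)=400r_{j+1}$, and let
$z\in Z_j$ be nearest to $q$. If $\psi_j(z)\ge\delta|k|/M$ and
$|\theta_j(q)-k/M|\le1/4$, then $q$ and $[z]_{j+1,k}$ are joined by a
move.

To see this, write $r=r_{j+1}$ and let $U\subseteq\Omega_j$ be the
open ball of radius $400r$ about $q$. By \eqref{eq:theta}, one has
$|\theta_j-k/M|\le1/2$ on $U$. The points $z$ and $q$ have the same
coordinate $s_{j+1}$, so $[z,q]$ has a shadow at scale $r$ with label
$k$. A point $x$ of its sleeve is within $15r$ of some $x'\in[z,q]$.
If $|x'-z|\le80r$, then $x\in\New_{j+1}$. Otherwise $x\in U$ and
$h_j(x)>65r$, so $x\in\Gate_{j+1}$. Hence
$\eta r\le h_{j+1}\le416r$ and $|\theta_{j+1}-k/M|\le2$ on the shadow,
which is a move by \eqref{eq:survive}. The segment from $[q]_{j+1,k}$
to $q$ is a move as well, because it lies in $U$ and
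$398r\le h_j\le402r$ on it.

(i) Apply the estimates for travelling to a constant curve.

(iv) Let the station be $[z]_{j,k}$. Follow the curve of Lemma
\ref{lem:route}(i) from $z\in Z_{j-1}$ for time $\delta$. At its
endpoint $z'$ one has $\psi_{j-1}(z')\ge\delta|l|/M$. Travel to
$[z']_{j,l}$.

(ii) Let $z\in Z_j$ be nearest to $p$, and let $q\in[p,z]$ have
distance $400r_{j+1}$ from $z$. By \eqref{eq:theta} and
\eqref{eq:survive}, the segment $[p,q]$ is a move. Along $[p,z)$ the
function $\theta_j$ has a limit $\theta_*$ at $z$, with
$$
  |\theta(p)-\theta_*|\le C,\qquad
  |\theta_j(q)-\theta_*|\le C/M^2,\qquad |\theta_*|\le N/M.
$$
Lemma \ref{lem:route}(ii) gives $\delta|\theta_*|\le\psi_j(z)$. Round
$M\theta_*$ towards zero to obtain a label $k$, and pass the gate from
$q$ to $[z]_{j+1,k}$. If $|p|\le1/2$, then $|z|\le1$, and
\eqref{eq:psibound} gives $|\theta_*|\le3/\delta$.

(iii) Let the station be $[z]_{j+1,k}$, and take $z_1$ from Lemma
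\ref{lem:route}(i). Then $p_1=[z_1]_{j,k}$ is a $(j,k)$-station. Let
${\bf e}$ be the unit vector of the $s_j$-axis, and put
$z_2=p_1-\frac12r_j{\bf e}$. The points $z_1$ and $z_2$ differ only in
$v$, by less than $2r_j$. By \eqref{eq:Z} and \eqref{eq:bonus}, the
segment $[z_1,z_2]$ lies in $Z_j$, and $\psi_j\ge\delta|k|/M$ on it.
So we can travel at scale $r_{j+1}$, by way of $z_1$, from
$[z]_{j+1,k}$ to $[z_2]_{j+1,k}$.

The open cylinder with axis $z_2+(0,r_j){\bf e}$ and radius $\eta r_j$
lies in $\New_j$, as witnessed by $z_1$. On it $\theta_j=\phi_j$ is
within $1/M$ of $k/M$. Therefore
$$
  \min\{a,\eta r_j\}\le h_j(z_2+a{\bf e})\le a,\qquad
  \forall a\in(0,r_j/2].
$$
In particular, $z_2$ is a nearest point of $Z_j$ to
$q=z_2+400r_{j+1}{\bf e}$. Pass the gate from $[z_2]_{j+1,k}$ to $q$.
Finally, $[q,p_1]$ is a move by \eqref{eq:survive}.
\end{proof}

Moves change $\log\rho$ and $\theta$ almost independently, which is
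what Lemma \ref{lem:corr} requires.

\begin{proposition}\label{pro:block}
There is an absolute constant $\mu$ such that, for all integers
$M\ge M_0$ and $J\ge J_0$, the space $\R^{9J+13}$ carries an
$(L,\epsilon)$-block with $L\le M^\mu$ and $\epsilon\le M^{\mu-2J}$.
\end{proposition}

\begin{proof}
{\it Step 1: good points.} On $\Omega$ put
$$
   G=\log\rho+\ii\theta,\qquad w=\rho,\qquad \tau=C_1\log M,
$$
where the absolute integer $C_1$ is chosen below. Fix an integer
$m_0\ge C_1/200+2$. The constants $M_0$ and $J_0$ are chosen after
$C_1$ and $m_0$. Condition \eqref{eq:data} follows from
\eqref{eq:liptheta}. We claim that every $p\in\Omega\cap\ball{0}{1/2}$
whose level $j$ lies in $[m_0,J-m_0]$ is $M^{-7}$-good.

Let $|y-G(p)|=\tau$ and put $\zeta=(y-G(p))/100$. Let $j'$ be a
nearest integer to $j-{\rm Re}\,\zeta/(2\log M)$, and let $k'$ be a
nearest integer to $M(\theta(p)+{\rm Im}\,\zeta)$. Then
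$|j'-j|\le m_0-1$, so $1\le j'<J$. By Lemma \ref{lem:moves}(ii),
$|k'|\le N$.

Use Lemma \ref{lem:moves}(ii) to reach a station of level $j+1$. Then
use parts (ii) or (iii) to change the level monotonically to $j'$.
These are at most $m_0+1$ moves, so $\theta$ varies by at most
$C(m_0+1)\le\log M$ along them. Finally, use part (iv) to change the
label monotonically to $k'$. This takes at most $M^2$ moves. The
resulting curve $\gamma$, ending at $q$, has $\ell(\gamma)\le M^6$. By
Lemma \ref{lem:moves}(i) and the definition of a move,
$$
  |G(q)-G(p)-\zeta|\le C_2\log M,\qquad
  \max_{x\in\gamma}|G(x)-G(p)|\le|\zeta|+C_2\log M,
$$
where $C_2$ is absolute and does not depend on $C_1$. Choose
$C_1\ge200C_2$. Then $\osc(\gamma)\le3\tau/100$, and
$$
  |y-G(q)|\le\tau(1-1/200)<\tau\big(1-M^{-7}\ell(\gamma)\big).
$$
This proves the claim.

{\it Step 2: exponentiation.} Take $\widetilde G$ from Lemma
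\ref{lem:corr}, with $\beta=M^{-7}$. On $E\times\R^4=\R^{9J+13}$,
define $g_0=\exp\widetilde G$ on $\Omega\times\R^4$ and $g_0=0$
elsewhere. With $\nu=2C_1+8$, that lemma gives
$$
    M^{-\nu}\rho(p)\le|g_0(p,u)|\le M^\nu\rho(p),
$$
and $\lip g_0\le M^\nu$ on $\Omega\times\R^4$. Hence $g_0$ is
$M^\nu$-Lipschitz on the whole space. It vanishes at $0$, and
${\rm Im}\,\widetilde G$ is a continuous argument on $\{g_0\ne0\}$.
Set
$$
    R=r_{m_0},\qquad a=600M^\nu r_{J-m_0}.
$$
If $x=(p,u)\in\ball{0}{2R}$ and $|g_0(x)|\ge a$, then
$600r_{J-m_0}\le\rho(p)\le2R$, so Step 1 applies to $p$. By Lemma
\ref{lem:corr}(iii), $g_0$ is $M^{-\nu}$-open at every such $x$.

{\it Step 3: the block.} Let $x=(p,u)\in\ball{0}{R}$. There is
$x_0\in\ball{x}{M^{\nu+2}a}$ with $|g_0(x_0)|\ge a$. Indeed, if $x$
itself will not do, then $\rho(p)<M^\nu a$. Put $j=J-m_0-\nu-1\ge1$,
so that $r_j=M^{\nu+2}a/600$. A point $z\in Z_{j-1}$ nearest to $p$
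satisfies $|z-p|\le201r_j$, and $\psi_{j-1}(z)\ge0$ by
\eqref{eq:psibound}. At the station $[z]_{j,0}$ one has
$\rho\ge r_j/(36M)\ge M^\nu a$. So we can take $x_0=([z]_{j,0},u)$.

Given a unit vector $\omega$, one of the points $g_0(x)+a\omega$ and
$g_0(x)+3a\omega$ has modulus at least $a$. Call it $y$. By Remark
\ref{rem:detour}, $g_0(x_0)$ is joined to $y$ within
$\{|\cdot|\ge a\}$ by a curve of length at most $M^{2\nu+3}a$. For
$J\ge J_0$ one has $M^{3\nu+4}a\le R$. So Lemma \ref{lem:lift} and
Step 2 give $x'\in\ball{x}{M^{3\nu+4}a}$ with $g_0(x')=y$.

It follows that $g(x)=g_0(Rx)/(M^\nu R)$ is an $(L,\epsilon)$-block
with $L=M^{4\nu+4}$ and $\epsilon=600M^{4m_0-2J}$.
\end{proof}

\section{An exponential lower bound for uniform hemiregularity}
\label{Sect:5}

A block need not be open near its zeros, and it is effective only over
a finite range of scales. A second application of Lemma \ref{lem:corr}
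removes both defects and yields the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c>0$, $n_0$ and $K_0$ with the following
property. For all $n\ge n_0$ and $K\ge K_0$, there is a Lipschitz
mapping $F:\R^n\times\R\to\R^2$ such that, with $f=F(\cdot,0)$:
\begin{enumerate}
\item[(i)] $F(0,x)=(x,0)$ and $|F(p,x)-f(p)|\le|x|$ for all $p$ and
$x$;
\item[(ii)] $f$ is $K$-Lipschitz, and
$f(\ball{p}{r})\supseteq\ball{f(p)}{r}$ for all $p$ and all $r>0$;
\item[(iii)] for a sequence $x_m\downarrow0$, the equation
$F(p,x_m)=0$ has no solution with $|p|\le K^{cn}x_m$.
\end{enumerate}
In particular, $F$ is $K$-admissible at $(0,0)$, one has
$\uhreg(\Sol,(0,0))\ge K^{cn}$, and \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
Let $g:E'\to\CC$, with $E'=\R^{9J+13}$, be the $(L,\epsilon)$-block of
Proposition \ref{pro:block}. The integers $M$ and $J$ are chosen in
the last step.

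{\it Step 1: gluing.} Put $\lambda=\epsilon/2$ and, for $m\in\Z$,
$$
  g_m(p)=\lambda^mg(p/\lambda^m),\qquad b_m=\epsilon\lambda^m,\qquad
  \tau_m=100L^2b_m.
$$
On the shell $b_m\le|p|\le\lambda^m$, set $(G,\tau)=(g_m,\tau_m)$. On
the transition shell $\lambda^m\le|p|\le2\lambda^m=b_{m-1}$, set
$$
  (G,\tau)=(1-s)(g_m,\tau_m)+s(g_{m-1},\tau_{m-1}),\qquad
  s=|p|/\lambda^m-1.
$$
Then $\lip G\le5$, $|G(p)|\le|p|$ and $\tau(p)\le100L^2|p|$. On
transition shells, $\tau$ increases with $|p|$ at a rate between
$150L^2$ and $200L^2$. So \eqref{eq:data} holds on $E'\setminus\{0\}$
with $w=\tau/(200L^2)$.

{\it Step 2: every $p\ne0$ is $\beta$-good for $\beta=10^{-3}L^{-3}$.}
Let $y=G(p)+\tau(p)\omega$, with $|\omega|=1$. There are three cases.

Suppose that $\lambda^m\le|p|<2\lambda^m$. Move radially outwards by a
small distance $a$, to a point $q$. Then
$|y-G(q)|\le\tau(p)+5a\le\tau(q)-145L^2a$, whereas
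$\beta\tau(q)\ell(\gamma)\le400\beta L^2a$. So \eqref{eq:good} holds.

Suppose that $b\le|p|<\lambda^m\le|p|+Lb$, where $b=b_m$. Move
radially outwards until $|q|=\lambda^m+b/(50L)$. Along this segment
$G$ varies by at most $2Lb$, and $3Lb\le\tau(q)-\tau(p)\le4Lb$. Thus
$\osc(\gamma)\le6Lb\le\tau(q)/10$ and $|y-G(q)|\le\tau(q)-Lb$. Since
$w\ge b/2$ on the segment, one has $\ell(\gamma)\le4L$ and
$\beta\tau(q)\ell(\gamma)<b/2$. Again \eqref{eq:good} holds.

Finally, suppose that $b\le|p|$ and $|p|+Lb<\lambda^m$. The block
property gives $q\in\ball{p}{Lb}$ with $|q|\ge|g_m(q)|\ge b$ and
${\rm Re}\,(\bar\omega(g_m(q)-g_m(p)))\ge b$. By Remark
\ref{rem:detour}, $p$ and $q$ are joined in the shell
$b\le|\cdot|\le\lambda^m$ by a curve $\gamma$ of length at most $2Lb$.
As before, $\osc(\gamma)\le\tau_m/10$ and
$\beta\tau_m\ell(\gamma)<b/2$. Moreover,
$$
   |y-G(q)|^2\le\tau_m^2-2\tau_mb+L^2b^2\le(\tau_m-b/2)^2.
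$$
This gives \eqref{eq:good}.

{\it Step 3: the unperturbed mapping.} Take $\widetilde G$ from Lemma
\ref{lem:corr} and extend it by $0$ to $\{0\}\times\R^4$. The
extension is continuous, hence $CL^2$-Lipschitz. It is $\sigma$-open
at all $(p,u)$ with $p\ne0$, where $\sigma=1/(CL)$. The same is true
at $(0,u)$. Indeed, Lemma \ref{lem:corr}(ii), applied at a point with
$|p|=b_m$, gives
$$
  \widetilde G(\ball{(0,u)}{Cb_m})\supseteq\ball{0}{99L^2b_m},\qquad
  \forall m\in\Z.
$$
Thus $f=\widetilde G/\sigma$ is $CL^3$-Lipschitz and $1$-open
everywhere. Lemma \ref{lem:lift}, applied to segments, yields the
inclusion in (ii). Furthermore, $|G-g_m|\le2b_m$ and $\tau\le\tau_m$
for $0<|p|\le\lambda^m$. Therefore
\begin{equation}\label{eq:close}
  |\sigma f(p,u)-g_m(p)|\le3\tau_m\qquad\text{whenever }
  |p|\le\lambda^m.
\end{equation}

{\it Step 4: the perturbation.} The continuous argument of $g$ is
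locally Lipschitz on $\{g\ne0\}$, so it is Lipschitz on the compact
set $\{|p|\le1,\ |g(p)|\ge\tau_0\}$. Extend it from this set to a
Lipschitz function $\Theta:E'\to\R$ with $\Theta(0)=0$. Let
$\chi:\R\to[0,1]$ be Lipschitz and vanish outside $(1/2,2)$, with
$\chi(1)=1$. Put $x_m=10\tau_m/\sigma$ and
$$
  F((p,u),x)=f(p,u)+x\Big[1+\sum_{m\in\Z}\chi(x/x_m)
  \big(e^{\ii\Theta(p/\lambda^m)}-1\big)\Big].
$$
Since $\lambda\le1/4$, at most one term of the sum is nonzero for each
$x$. The bracket is thus a convex combination of unit vectors, and it
equals $1$ at $p=0$. This proves (i). After multiplication by $x$, the
terms of the sum are rescaled copies of a single Lipschitz function,
all with the same Lipschitz constant. So $F$ is Lipschitz.

Let $|p|\le\lambda^m$. Either $|g_m(p)|<\tau_m$, or
$\Theta(p/\lambda^m)$ is an argument of $g_m(p)$. In both cases
$$
    |g_m(p)+10\tau_me^{\ii\Theta(p/\lambda^m)}|\ge9\tau_m.
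$$
By \eqref{eq:close}, $F((p,u),x_m)\ne0$. Hence $F(\cdot,x_m)$ has no
zero in the ball about the origin of radius
$$
    \lambda^m=\frac{\sigma x_m}{1000L^2\epsilon}
    \ge\frac{x_m}{CL^3\epsilon}.
$$

{\it Step 5: choice of $M$ and $J$.} The parameter space has dimension
$9J+17$. By Proposition \ref{pro:block}, for large $M$ and $J$ the
mapping $f$ is $M^{3\mu+1}$-Lipschitz, and
$\lambda^m/x_m\ge M^{2J-4\mu-1}\ge M^J$. For large $n$ and $K$, take
$$
  J=\lfloor(n-17)/9\rfloor\ge n/10,\qquad
  M=\lfloor K^{1/(3\mu+1)}\rfloor\ge K^{1/(6\mu+2)},
$$
and let $F$ ignore the remaining coordinates of $\R^n$. Then
(i)--(iii) hold with $c=1/(60\mu+20)$. By (i), $\Sol(0)=\{0\}$, so $F$
is $K$-admissible. Proposition \ref{pro:upper} completes the proof of
\eqref{eq:main}.
\end{proof}

In Theorem \ref{thm:main}, $K$ bounds the Lipschitz constant of
$F(\cdot,0)$. No dimension-free bound is asserted for the joint
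Lipschitz constant of $F$. The constants $c$, $n_0$ and $K_0$ have not
been optimized, and the best coefficient of $n\log K$ in
$\log H(n,K)$ is not determined.

The example satisfies hypotheses (i)--(iii) of
\cite[Theorem 4.3]{Ud}, with a modulus of uniform Lipschitz lower
semicontinuity equal to $1$. It also satisfies the slope hypothesis
(iv), with constant $1$, if the infimum defining the strict outer
slope is restricted to feasible $x$. So the estimate in that theorem
does not survive this restriction, even up to a factor subexponential
in the dimension, and even if global metric regularity and a fixed
Lipschitz constant are required at the feasible point.

The closest positive results that we know of assume more structure.
Halkin \cite{Ha} assumes differentiability at the reference point, and
Arutyunov and Zhukovskiy \cite{AZ} work under various smoothness
conditions. Cibulka, Fabian and Kruger \cite[Theorem 3.4]{CFK} perturb
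a linear mapping in finite dimensions. Roubal \cite[Corollary 3.2 and
Theorem 4.1]{Ro} transfers covering estimates to continuous
perturbations, with no dimensional factor, when the localized fibres
are acyclic. Theorem \ref{thm:main} measures the loss when only the
metric information is kept. We know of no earlier lower bound for this
problem that grows with the dimension.

As to the construction, a mapping with property (ii) is a Lipschitz
quotient in the sense of Bates, Johnson, Lindenstrauss, Preiss and
Schechtman \cite{BJLPS}. Cs\"ornyei \cite{Cs} showed that Lipschitz
quotients from $\R^3$ onto $\R^2$ can have unexpectedly large fibres.
The idea of digging successively finer canals from several lakes is
Wada's, as reported in \cite{Yo}. Pankka and Wu \cite{PW} recently
constructed, in every dimension at least $3$, lakes of Wada that are
John domains. None of these results is used above. Our setting
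requires exponentially many lakes with constants independent of the
dimension, gates between consecutive lakes, and the exclusion of the
extreme lakes from a neighbourhood of the origin.

We conclude with the consequence for penalty methods. Consider the
problem of minimizing $\varphi:X\to\R$ over $\Sol(\bar p)$. Following
\cite[Definition 3.1]{Ud}, it is {\it calm} at $\bar x$ with constant
$\zeta$ if
$$
    \varphi(x)\ge\varphi(\bar x)-\zeta|p-\bar p|
$$
for all $(p,x)$ near $(\bar p,\bar x)$ with $x\in\Sol(p)$. The penalty
function $\varphi_l=\varphi+l\,\dist{\cdot}{\Sol(\bar p)}$ is
{\it exact} at $\bar x$ if it has a local minimum there.

\begin{corollary}
\begin{enumerate}
\item[(i)] If $F:\R^n\times X\to\R^2$ is $K$-admissible at
$(\bar p,\bar x)$ and the problem is calm at $\bar x$ with constant
$1$, then $\varphi_l$ is exact at $\bar x$ for every $l>16\pi(5K)^n$.
\item[(ii)] For $n\ge n_0$, $K\ge K_0$ and the mapping $F$ of Theorem
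\ref{thm:main}, there is a continuous $\varphi:\R\to\R$ such that the
problem is calm at $0$ with constant $1$, but $\varphi_l$ is not exact
at $0$ for any $l<K^{cn}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) We follow the argument of \cite[Theorem 3.3]{Ud}. By Proposition
\ref{pro:upper} and the continuity of $F(\cdot,x)$, each $x$ near
$\bar x$ belongs to $\Sol(p)$ for some $p$ with
$|p-\bar p|\le l\,\dist{x}{\Sol(\bar p)}$. Calmness gives
$\varphi_l(x)\ge\varphi(\bar x)$.

(ii) By compactness, there are disjoint open intervals
$I_m\subseteq(x_m/2,2x_m)$ around $x_m$, for $m\ge0$, such that
$F(\cdot,x)$ has no zero in $\ball{0}{K^{cn}x_m}$ when $x\in I_m$. Let
$\varphi$ vanish outside these intervals. On $I_m$, let it be the tent
function with minimum $\varphi(x_m)=-K^{cn}x_m$. Then $\varphi$ is
continuous, and $\varphi(x)\ge-|p|$ whenever $x\in\Sol(p)$. For
$l<K^{cn}$, however,
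$$
   \varphi_l(x_m)=(l-K^{cn})x_m<0=\varphi_l(0),\qquad\forall m\ge0.
$$
\end{proof}

\end{document}
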